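\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Burn}{\mathrm{Burn}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\ind}{\mathbf{1}}

\title{On the Reach of Sequential Test-Time Compute:\\ How Far Reward Filtering Can Move a Language Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
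\maketitle

\begin{abstract}
Best-of-$n$ sampling moves a language model by at most $\log n$ in KL divergence. This limits both the answers it can find and the reward errors it can exploit. We determine the corresponding limits for sequential methods that feed selected answers back into the context, in the mixture-of-reference-policies model of Yu, Di, Gu and Zhou. Reward filtering with a window of $k$ answers multiplies the probability of any answer by at most $\sum_{j=1}^{k+1}\binom nj$, and this bound is exact. Its largest KL divergence is asymptotic to $(k+1)\log n$, and to $n/e$ if the window is removed. Keeping the $k$ \emph{best} answers gives $\Theta(n\log(k+1))$. Over exchangeable models the exact rate of this rule is $W(k/e)$ per query, where $W$ is the Lambert function, and no rule that replaces one answer at a time is faster. Finally, a context that joins two independently sampled answers admits no finite bound, even with three queries.
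\end{abstract}

\section{Introduction}

Test-time compute (TTC) improves a large language model (LLM) by sampling it repeatedly under the guidance of a reward model. For best-of-$n$ (BoN) sampling, the extent of the change is well understood. No answer becomes more than $n$ times likelier, and the output is within KL divergence $\log n-(n-1)/n$ of the base model \citep{beirami}. Thus BoN is unlikely to find a correct answer whose probability is far below $1/n$. It is equally unlikely to find so rare a flaw in the reward model.

\citet{yu} go beyond BoN by placing earlier answers in the context. They model the LLM as a Bayesian mixture of reference policies and study Reward-Filtered Sequential Best-of-$n$ (RF-SeqBoN), which retains the answers whose reward passes a threshold. Under a margin condition, they bound its cost by a quantity that can be of square-root order in the cost of BoN. They also warn that the feedback loop might amplify reward errors. The largest possible benefit and the largest possible harm depend on the same question:
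\begin{center}
\textit{How far from the base model can $n$ reward-filtered queries move the output?}
\end{center}

Their paper contains several rules for managing the context. The theory keeps all accepted answers, with or without a burn-in stage. The experiments keep the three most recent accepted answers, and an ablation keeps the three best. This suggests a second question:
\begin{center}
\textit{Does the answer depend on which earlier answers the context keeps?}
\end{center}

We show that these rules have entirely different limits (Table~\ref{tab}). Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Limits of reward filtering.} We find the exact worst-case density ratio of RF-SeqBoN for every budget and window size. We also find its worst-case KL divergence up to a factor $1+o(1)$, uniformly in the window size. The extremal instances have two reference policies and satisfy the margin condition.
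\item \textbf{Limits of replacement.} Keeping the $k$ best answers permits exponential amplification, even for $k=1$. Over exchangeable models we find the exact KL rate of this rule and show that it is the largest among all replacement rules, including those that backtrack. Finite mixtures attain the rate up to a factor that tends to $1$ as $k\to\infty$.
\item \textbf{Aggregation and reward hacking.} We characterize the fixed context schedules that admit any finite bound, and show that burn-in admits none. For each rule we deduce the budget at which a small reward error can first be exploited.
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case behavior for fixed $k\ge1$ and $m\ge2$. The second column is asymptotic as $n\to\infty$. The third is the least budget at which a reward model with root-mean-square error $\varepsilon\to0$ can be hacked. Entries refer to finite mixtures unless marked otherwise.}
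\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm & KL from the base model & Onset of hacking\\
\midrule
BoN, unfiltered revision & $\sim\log n$ & $\varepsilon^{-2+o(1)}$\\
RF-SeqBoN, window $k$ & $\sim(k+1)\log n$ & $\varepsilon^{-2/(k+1)+o(1)}$\\
RF-SeqBoN, no window & $\sim n/e$ & $\Theta(\log(1/\varepsilon))$\\
Top-$k$ & $\Theta(n\log(k+1))$ & $\Theta(\log(1/\varepsilon)/\log(k+1))$\\
Top-$k$, exchangeable models & $\sim nW(k/e)$ & \\
RF-SeqBoN, burn-in $m$ & $\infty$ & $O(m)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:rf} treats reward filtering, and Section~\ref{sec:beyond} treats replacement, aggregation and reward hacking. The appendices contain complete proofs.

\paragraph{Notation.}
Logarithms are natural, $\log^+x=\max\{0,\log x\}$, and $[n]=\{1,\dots,n\}$. For a sequence of answers $h$, we write $|h|$ for its length and $ha$ for its extension by $a$. We write $a^k$ for $k$ copies of $a$, and $\delta_a$ for the point mass at $a$. The number $w_k=W(k/e)$ is the positive solution of $we^{w}=k/e$. For example, $w_1\approx0.278$ and $w_3\approx0.604$.

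\section{Related Work}

\paragraph{Parallel TTC.}
KL divergence from the base model is the usual scale for measuring reward over-optimization \citep{gao} and the limits of alignment \citep{paes}. \citet{beirami} prove the BoN bound quoted above, and \citet{huang} relate reward hacking in BoN to coverage and mean-square reward error. Divergences are also known for blockwise BoN \citep{mudgal,beirami} and for resampling until a threshold is passed \citep{kim,beirami}. The latter spends $1/\alpha$ expected queries to gain $\log(1/\alpha)$ nats, where $\alpha$ is the pass probability. Our lower bound of $1/e$ per query iterates this trade.

\paragraph{Sequential TTC.}
Self-refinement \citep{madaan} conditions on earlier attempts, while recursive self-aggregation \citep{venkatraman} conditions on answers from different branches. \citet{rance} study empirically whether such methods reach answers that parallel sampling misses. The model and the named algorithms studied here are those of \citet{yu}, who build on the Bayesian account of in-context learning \citep{xie}.

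\paragraph{Theory of TTC.}
Exponential gains from sequential inference are already known in other models. \citet{wolf} obtain them from reflections that locate early errors. \citet{azarmehr} obtain them from rewinding a Markov chain, and show that it is optimal always to resume from the best state seen. We bound the gain in terms of the base probability of the target alone, with sharp constants. To our knowledge, such bounds were not known for algorithms that select and evict answers in the context.

Several of our tools have precedents. Tracking the best available state appears in \citet{azarmehr} and in the analysis of greedy search by \citet{aldous}. Stationary chains built from Bayesian predictive distributions appear in \citet{pitt}; for $k=1$, our identity \eqref{eq:inv} describes the Metropolis restriction of such a chain. The nested schedules of Section~\ref{sec:agg} are the perfect directed graphs of graphical modeling \citep{lauritzen}.

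\section{Preliminaries}\label{sec:prelim}

\paragraph{Task Description.}
We fix a prompt and omit it from the notation. The answer set $\cA$ is finite. The reward $r:\cA\to[-1,1]$ has a unique maximizer $a^\star$, with $r(a^\star)=1$. A threshold $\gamma$ defines the set $G=\{a:r(a)\ge\gamma\}$ of \emph{accepted} answers. At step $t\in[n]$, an algorithm chooses a context $h_t$ of earlier answers and draws $a_t\sim\pi(\cdot\mid h_t)$. It then returns some $\hat a\in\{a_1,\dots,a_n\}$, whose law we denote by $\pi_\Alg$. The base model is $\pi_0=\pi(\cdot\mid\emptyset)$.

\paragraph{Pretraining of LLM.}
A \emph{mixture model} consists of finitely many reference policies $\pi^\tau$ and a prior $p$. It defines
\begin{equation}\label{eq:model}
P(a_1,\dots,a_j)=\sum_\tau p(\tau)\prod_{i=1}^j\pi^\tau(a_i),
\qquad \pi(a\mid h)=\frac{P(ha)}{P(h)}.
\end{equation}
Equivalently, each query draws $\tau$ from the posterior given $h$ and then draws an answer from $\pi^\tau$. We consider only instances on which every queried context has $P(h)>0$. This is automatic except in Section~\ref{sec:agg}. The \emph{margin condition} of \citet{yu} asks for $\tau^\star$ and $\Delta>0$ such that $\pi^{\tau^\star}(a)\ge e^\Delta\pi^\tau(a)$ for all $a\in G$ and $\tau\ne\tau^\star$.

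Our upper bounds need neither a margin nor a mixture. They hold in every \emph{exchangeable model}, where $P$ is a permutation-invariant law on sequences of $N$ answers and $\pi(a\mid h)=P(ha)/P(h)$ is computed from its marginals. We take $N=k+1$ when contexts are limited to $k$ answers, and $N=n$ otherwise.

\paragraph{Algorithms.}
Each algorithm below returns a sampled answer of highest reward. Repeated answers count with multiplicity. If fewer than $k$ answers qualify for the context, all of them are used.
\begin{itemize}[leftmargin=*,nosep]
\item $\RF_k$ uses the $k$ most recent accepted answers. Thus $\RF_0$ is BoN, $\RF_\infty$ is RF-SeqBoN as defined by \citet{yu}, and $\RF_3$ is the version in their experiments.
\item $\Top_k$ uses the $k$ earlier answers of highest reward, with ties broken by a fixed order.
\item $\Burn_m$ uses the empty context until $m$ answers have been accepted, and all accepted answers afterwards.
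\item PureSeq, or unfiltered revision, uses the $k\le\infty$ most recent answers.
\end{itemize}

\begin{definition}[Reach]
For an algorithm with $n$ queries, let
\[
\sA_n(\Alg)=\sup\ \max_{a:\,\pi_0(a)>0}\frac{\pi_\Alg(a)}{\pi_0(a)},
\qquad
\sK_n(\Alg)=\sup\ \KL(\pi_\Alg\|\pi_0).
\]
The suprema range over mixture models, rewards and thresholds. We write $\sK^{\rm ex}_n$ for the second supremum taken over exchangeable models.
\end{definition}

The data-processing inequality links divergence to search. For every $E\subseteq\cA$ with $\pi_0(E)>0$,
\begin{equation}\label{eq:dp}
\KL(\pi_\Alg\|\pi_0)\ \ge\ \pi_\Alg(E)\log\frac1{\pi_0(E)}-\log2 .
\end{equation}
All our KL lower bounds apply \eqref{eq:dp} to $E=\{a^\star\}$. They therefore describe optimal answers that the algorithm actually finds.

\section{Fundamental Limits of Reward Filtering}\label{sec:rf}

We begin with the sequential counterpart of the factor $n$ for BoN.

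\begin{theorem}[Exact amplification]\label{thm:amp}
Let $0\le k\le\infty$ and $\Phi(n,k)=\sum_{j=1}^{k+1}\binom nj$. In every exchangeable model, $\pi_{\RF_k}(a)\le\Phi(n,k)\,\pi_0(a)$ for all $a$. Moreover,
\[
\sA_n(\RF_k)=\Phi(n,k),\qquad\text{and in particular}\qquad \sA_n(\RF_\infty)=2^n-1 .
\]
The supremum is approached by mixtures of two policies on three answers that satisfy the margin condition.
\end{theorem}

\begin{proof}[Proof Sketch]
Once the window is full, it is a Markov chain on $G^k$ that leaves $P$ invariant. So the maximal density of the context relative to $P$ grows only through the steps that fill the window. There are $\binom nj$ ways to place $j-1$ such steps and one final query.
\end{proof}

\begin{remark}
The theorem gives a sample-complexity lower bound on every instance. Let $M=(1-\epsilon)/\pi_0(a^\star)$, which is the BoN cost $M^{x,\epsilon}_{\rm LLM}$ of \citet{yu} when $M\ge1$. Since $\Phi(n,k)\le n^{k+1}$, returning $a^\star$ with probability $1-\epsilon$ requires $n\ge M^{1/(k+1)}$. Their lower bound depends only on the best reference policy, and can stay constant as $M\to\infty$.
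\end{remark}

A large density ratio may occur on an output that is still very unlikely. The KL divergence captures what can be found with high probability. Define
\[
\Psi(n,k)=\begin{cases}k\log(n/k),&1\le k\le n/e,\\ n/e,&k>n/e.\end{cases}
\]
Call an algorithm \emph{append-only} if $h_t\in\{\emptyset,h_1a_1,\dots,h_{t-1}a_{t-1}\}$ for every $t$. This class contains $\RF_\infty$ and all beam searches and backtracking tree searches over sequences of answers. The choice of $h_t$ may use full knowledge of the model.

\begin{theorem}[KL divergence of reward filtering]\label{thm:kl}
Let $1\le k\le\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In every exchangeable model, $\KL(\pi_{\RF_k}\|\pi_0)\le\Psi(n,k)+\log(4n)$.
\item In every exchangeable model, every append-only algorithm has $\KL(\pi_\Alg\|\pi_0)\le n/e+\log n$.
\item There are mixtures of two policies, satisfying the margin condition, on which $\RF_k$ returns $a^\star$ with probability $1-o(1)$, although
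\[
\log\frac1{\pi_0(a^\star)}\ge(1-o(1))\big(\Psi(n,k)+\log n\big).
\]
\end{enumerate}
Here $o(1)\to0$ as $n\to\infty$, uniformly in $k$. Hence $\sK_n(\RF_k)=(1+o(1))(\Psi(n,k)+\log n)$.
\end{theorem}

\begin{remark}
In the best case, reward filtering reduces a BoN cost of $M$ to $M^{1/(k+1)+o(1)}$ with a fixed window, and to $(e+o(1))\log M$ without one. Both go beyond a square-root saving, the first as soon as $k\ge2$. By (b), no append-only algorithm that succeeds with probability $1-o(1)$ improves on the constant $e$.
\end{remark}

\section{Greater Reach with Replacement and Aggregation}\label{sec:beyond}

\subsection{Replacement}

Theorem~\ref{thm:amp} might suggest that a short context always limits amplification to a polynomial. This fails once the rewards decide which answer is evicted. By exchangeability, we may treat contexts as multisets.

\begin{definition}
A \emph{$k$-replacement algorithm} chooses each context from a pool that initially contains only $\emptyset$. Suppose a query with context $h$ returns $a$. If $|h|<k$, then $ha$ joins the pool. If $|h|=k$, then every multiset obtained by deleting one answer from $ha$ joins the pool. Contexts never leave the pool, and the choice among them is arbitrary.
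\end{definition}

Both $\RF_k$ and $\Top_k$ are $k$-replacement algorithms. The second is extremal in this class.

\begin{theorem}[Exact rate of replacement]\label{thm:rep}
Let $1\le k<\infty$. In every exchangeable model, every $k$-replacement algorithm satisfies
\[
\KL(\pi_\Alg\|\pi_0)\le n\,W(k/e)+2\log n+3 .
\]
Conversely, $\lim_{n\to\infty}\sK^{\rm ex}_n(\Top_k)/n=W(k/e)$.
\end{theorem}

\begin{proof}[Proof Sketch]
We assign each context an optimal-stopping value $V$, charging $c$ nats per query. A query exposes $k+1$ contexts, with values $v_1,\dots,v_{k+1}$. Under $P$, each is equally likely to be the one that was queried. The inequality $\sum_iv_i\log(\max_jv_j/v_i)\le w_k\sum_iv_i$ then bounds the mean of $V$ whenever $c>w_k$. Its equality case suggests a $k$-ary tree of contexts, which $\Top_k$ climbs at exactly this rate.
\end{proof}

The tree model never repeats an answer within a sequence, so it is not a mixture model. A different construction shows that mixtures come close to it.

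\begin{theorem}[Top-$k$ in mixture models]\label{thm:mix}
There is an absolute constant $C$ such that, for every fixed $k\ge1$,
\[
\liminf_{n\to\infty}\frac{\sK_n(\Top_k)}n\ \ge\ \max\Big\{\frac{\log2}6,\ \log k-C\log\log(k+2)\Big\}.
\]
\end{theorem}

\begin{remark}
Since $w_k\le\log(k+1)$, the rate in mixture models is $\Theta(\log(k+1))$ for all $k$, and $(1+o(1))\log k$ as $k\to\infty$. For large $k$ it exceeds $1/e$. Thus selective deletion from a bounded context can reach rarer answers than any append-only search with unlimited context. The algorithms $\RF_3$ and $\Top_3$, which \citet{yu} compare at equal context length, have reach about $4\log n$ and $\Theta(n)$, respectively.
\end{remark}

\subsection{Aggregation}\label{sec:agg}

So far, each context has been part of an earlier context together with its answer. We now drop this property. A \emph{fixed schedule} specifies sets $I_t\subseteq[t-1]$ in advance, uses the contexts $(a_i)_{i\in I_t}$, and returns an answer of highest reward. It is \emph{nested} if $i\in I_s$ whenever $i<s$ belong to a common set $I_t$. BoN and PureSeq are nested.

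\begin{theorem}[Aggregation has unlimited reach]\label{thm:agg}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every nested schedule has $\sA_n=n$ and $\sK_n=(1+o(1))\log n$. Every other fixed schedule has $\sA_n=\sK_n=\infty$.
\item For $m\ge2$ and $n\ge m+1$, we have $\sK_n(\Burn_m)=\infty$. There are instances with margin $\log(4/3)$ and arbitrarily small $\pi_0(a^\star)$ on which $\Burn_m$ finds $a^\star$ within $O(m+\log(1/\delta))$ queries with probability at least $1-2^{1-m}-\delta$.
\end{enumerate}
\end{theorem}

The reason is that two independent answers may each be likely, while only a very rare policy can produce both.

\subsection{Reward Hacking}

Suppose $r$ is a proxy for a true reward $r^\circ:\cA\to[-1,1]$. Let $n_\varepsilon(\Alg)$ be the least budget for which some mixture instance and some $r^\circ$ satisfy
\[
\EE_{\pi_0}\big[(r-r^\circ)^2\big]\le\varepsilon^2
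\qquad\text{and}\qquad
\EE_{\pi_\Alg}[r-r^\circ]\ge\tfrac12 .
\]

\begin{corollary}\label{cor:hack}
For fixed $k\ge1$ and $m\ge2$, as $\varepsilon\to0$, the budgets $n_\varepsilon$ have the orders shown in the last column of Table~\ref{tab}. For $\RF_k$, $\RF_\infty$ and $\Burn_m$, the same orders hold among instances that satisfy the margin condition for $r$.
\end{corollary}

\begin{remark}
\citet{yu} leave the behavior of sequential TTC under misspecified rewards to future work. Corollary~\ref{cor:hack} shows that the margin condition does not delay hacking. The sliding window, which they adopt because of token limits, delays it from logarithmic to polynomial budgets in $1/\varepsilon$.
\end{remark}

\section{Conclusion}

The rule that selects the context determines how far sequential TTC can move a Bayesian language model. The worst-case KL divergence is logarithmic in the budget for a filtered sliding window, linear for unlimited filtering or Top-$k$ replacement, and infinite when independent answers are joined. The same limits govern how rare a solution the algorithm can find and how rare a reward error it can exploit.

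\appendix

\section{Proof in Section~\ref{sec:rf}}

Sums over contexts are restricted to those with $P(h)>0$. For $1\le k<\infty$, let $Q$ be the transition kernel of the context of $\RF_k$ on full windows, that is, on $G^k$. The chain arrives at $h$ either by rejecting an answer at $h$, or by accepting the last entry of $h$ and evicting some $b\in G$. Exchangeability gives $P(bh)=P(hb)$, so
\begin{equation}\label{eq:inv}
\sum_{h'\in G^k}P(h')Q(h',h)=P(h)\big(1-\pi(G\mid h)\big)+\sum_{b\in G}P(bh)=P(h),\qquad h\in G^k .
\end{equation}

Both lower bounds use the following instance. The answers $\bot,y,a^\star$ have rewards $0,\frac12,1$, the threshold is $\gamma=\frac12$, and
\begin{equation}\label{eq:two}
\pi^1=(1-\alpha)\delta_\bot+\alpha\delta_y,\qquad
\pi^2=(1-\eta)\delta_y+\eta\delta_{a^\star},\qquad p(2)/p(1)=\rho .
\end{equation}
The margin condition holds with $\tau^\star=2$ whenever $\alpha<1-\eta$.

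\subsection{Proof of Theorem~\ref{thm:amp}}

\begin{proof}
All $k\ge n-1$ give the same algorithm and the same $\Phi$, so assume $k\le n-1$. Let $\nu_t(h)=\PP(h_{t+1}=h)$. We claim that
\begin{equation}\label{eq:pascal}
\nu_t(h)\le\binom t{|h|}P(h).
\end{equation}
This is clear if $t=0$ or $h=\emptyset$. Suppose it holds at time $t$, and let $h=h^-b\in G^j$ with $1\le j\le k$.

The mass that arrives at $h$ from $h^-$ is at most $\binom t{j-1}P(h^-)\pi(b\mid h^-)=\binom t{j-1}P(h)$. The mass that arrives from contexts of length $j$ is at most $\binom tjP(h)$. Indeed, if $j<k$ it comes only from $h$ itself, and if $j=k$ we apply \eqref{eq:inv}. Pascal's rule completes the induction.

Since $\sum_{|h|=j}P(ha)=\pi_0(a)$, inequality \eqref{eq:pascal} gives
\[
\pi_{\RF_k}(a)\le\sum_{t=0}^{n-1}\PP(a_{t+1}=a)\le\sum_{t=0}^{n-1}\sum_{j=0}^k\binom tj\pi_0(a)=\Phi(n,k)\,\pi_0(a).
\]

For sharpness, take \eqref{eq:two} and let $\rho\to0$. For every $j$,
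\[
\pi(y\mid y^j)\to\alpha,\qquad \frac{\pi(a^\star\mid y^j)}{\pi_0(a^\star)}\to\Big(\frac{1-\eta}\alpha\Big)^j .
\]
Summing over the time at which $a^\star$ first appears, we obtain
\[
\frac{\pi_{\RF_k}(a^\star)}{\pi_0(a^\star)}\to\sum_{t=0}^{n-1}\sum_{j=0}^t\binom tj\alpha^j(1-\alpha)^{t-j}\Big(\frac{1-\eta}\alpha\Big)^{\min\{j,k\}} .
\]
As $\alpha,\eta\to0$, the right side tends to $\Phi(n,k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}

Fix an algorithm, let $\phi=\pi_\Alg/\pi_0$ on the support of $\pi_0$, and put $f(h)=\sum_a\pi(a\mid h)\phi(a)$. Write $(A_1,A_2,\dots)$ for a sequence with law $P$. By exchangeability, $f(A_1,\dots,A_j)=\EE[\phi(A_N)\mid A_1,\dots,A_j]$ for $j<N$. This is a martingale with $f(\emptyset)=1$.

\begin{lemma}\label{lem:pot}
Let $0<Z_1\le\dots\le Z_n$ be random variables with finitely many values, such that $Z_t$ is determined before $a_t$ is drawn. Then
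\[
\KL(\pi_\Alg\|\pi_0)\le\EE\log Z_n+\log\EE\sum_{t=1}^n\frac{f(h_t)}{Z_t}.
\]
\end{lemma}

\begin{proof}
The divergence equals $\EE\log\phi(\hat a)$, and $\phi(\hat a)\le Z_n\sum_t\phi(a_t)/Z_t$. Take logarithms, apply Jensen's inequality to the sum, and use $\EE[\phi(a_t)/Z_t]=\EE[f(h_t)/Z_t]$.
\end{proof}

We also use the tangent-line bound
\begin{equation}\label{eq:tan}
\log^+x\le\lambda+e^{-1-\lambda}x\qquad(x\ge0,\ \lambda\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
\emph{Part (b).} Let $Z_t=\max\{1,f(h_1a_1),\dots,f(h_{t-1}a_{t-1})\}$, so that $f(h_t)\le Z_t$. By \eqref{eq:tan} with $\lambda=0$,
\[
\log\frac{Z_{t+1}}{Z_t}=\log^+\frac{f(h_ta_t)}{Z_t}\le\frac{f(h_ta_t)}{eZ_t}.
\]
The right side has conditional mean $f(h_t)/(eZ_t)\le1/e$. Lemma~\ref{lem:pot} gives the claim.

\emph{Part (a).} The case $k=\infty$ follows from (b), so let $k$ be finite. Put $U=\sum_{s=0}^{n-1}Q^sf$ on $G^k$, and $U=0$ on the rest of $\cA^k$. By \eqref{eq:inv}, $\EE U(A_1,\dots,A_k)\le n$. For $|h|\le k$, define
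\[
V(h)=nf(h)+\EE\big[U(A_1,\dots,A_k)\,\big|\,(A_1,\dots,A_{|h|})=h\big].
\]
Then $n\le V(\emptyset)\le2n$, and $\sum_a\pi(a\mid h)V(ha)=V(h)$ for $|h|<k$.

Call step $t$ a \emph{growth step} if $|h_t|<k$ and $a_t\in G$. There are at most $k$ of them. Let $Z_1=V(\emptyset)$. Set $Z_{t+1}=\max\{Z_t,V(h_ta_t)\}$ at growth steps, and $Z_{t+1}=Z_t$ otherwise. Then $Z_t\ge V(h_t)$ while $|h_t|<k$. Applying \eqref{eq:tan} at the growth steps gives
\[
\EE\log Z_n\le\log(2n)+k\lambda+e^{-1-\lambda}\sum_{t<n}\EE\Big[\ind\{|h_t|<k\}\frac{V(h_ta_t)}{Z_t}\Big]
\le\log(2n)+k\lambda+ne^{-1-\lambda}.
\]
For $\lambda=\log^+(n/(ek))$, the right side is $\log(2n)+\Psi(n,k)$.

While the window is not full, $f(h_t)/Z_t\le1/n$. If it first becomes full at time $\sigma\le n$, then $Z_t=Z_\sigma\ge U(h_\sigma)$ for all $t\ge\sigma$. By the Markov property, the conditional mean of $\sum_{t=\sigma}^nf(h_t)$ is at most $U(h_\sigma)$. Hence $\EE\sum_tf(h_t)/Z_t\le2$, and Lemma~\ref{lem:pot} proves (a).

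\emph{Part (c).} Let $j=\min\{k,\lfloor n/e\rfloor\}$, $s=\sqrt{j\log n}$ and $n_1=n-\lceil n/\log n\rceil$. Use \eqref{eq:two} with
\[
\alpha=\frac{j+s}{n_1},\qquad\eta=\frac{\log^2n}n,\qquad\rho=\Big(\frac\alpha{1-\eta}\Big)^j .
\]
For large $n$ we have $\alpha<\frac12<1-\eta$, so each answer is accepted with conditional probability at least $\alpha$. By comparison with a binomial variable and Chebyshev's inequality, the first $n_1$ queries give fewer than $j$ acceptances with probability at most $(j+s)/s^2\le2/\sqrt{\log n}$.

After $j$ acceptances, policy $2$ always has posterior probability at least $\frac12$. The remaining queries then miss $a^\star$ with probability at most $\exp(-\eta(n-n_1)/2)\le n^{-1/2}$. On the other hand, $\pi_0(a^\star)\le\rho\eta$, so
\[
\log\frac1{\pi_0(a^\star)}\ge j\log\frac nj-s-O\Big(\frac j{\log n}\Big)+\log n-2\log\log n .
\]
We have $j\le j\log(n/j)=\Psi(n,k)-O(1)$. Considering $j\le\sqrt n$ and $j>\sqrt n$ separately shows that $s=o(j\log(n/j))$, uniformly in $j$. This proves (c). The formula for $\sK_n$ follows from (a), (c) and \eqref{eq:dp}.
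\end{proof}

\section{Proof in Section~\ref{sec:beyond}}

\subsection{Proof of Theorem~\ref{thm:rep}}

Write $w=w_k$, so that $e^{-1-w}=w/k$. Let $\Omega$ be the set of $k$-multisets of positive probability. Expectations of functions on $\Omega$ are taken under $P$. For a function $V$ on $\Omega$ and a $(k+1)$-multiset $T$ of positive probability, let $\bar V(T)$ be the largest value of $V$ on a multiset obtained by deleting one answer from $T$.

\begin{lemma}[Maximal inequality]\label{lem:max}
For every $F:\Omega\to(0,\infty)$ and $c>w$, there is a function $V\ge F$ such that
\[
\Lambda(S):=\sum_a\pi(a\mid S)\log\frac{\bar V(Sa)}{V(S)}\le c\quad\text{for all }S\in\Omega,
\qquad\text{and}\qquad \EE V\le\frac c{c-w}\,\EE F .
\]
\end{lemma}

\begin{proof}
Consider the operator
\[
(\mathcal Bv)(S)=\max\Big\{F(S),\ \exp\Big(-c+\sum_a\pi(a\mid S)\log\bar v(Sa)\Big)\Big\}.
\]
It is monotone and continuous on positive functions. Its iterates starting from $F$ increase and are bounded by $\max F$, so they converge to a fixed point $V\ge F$. The fixed-point equation gives $\Lambda\le c$, with equality wherever $V>F$. Also $\Lambda\ge0$, because $\bar V(Sa)\ge V(S)$. Therefore
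\begin{equation}\label{eq:low}
c\,(\EE V-\EE F)\le c\,\EE\big[V\ind\{V>F\}\big]\le\EE[V\Lambda].
\end{equation}

Draw $T=(A_1,\dots,A_{k+1})\sim P$. Let $v_i$ be the value of $V$ after deleting $A_i$, and let $x_i=v_i/\bar V(T)$. By exchangeability,
\[
\EE[V\Lambda]-w\,\EE V=\frac1{k+1}\,\EE\Big[\bar V(T)\sum_{i=1}^{k+1}x_i\Big(\log\frac1{x_i}-w\Big)\Big].
\]
One of the $x_i$ equals $1$ and contributes $-w$ to the sum. Each of the other $k$ terms is at most $\max_{x>0}x(\log(1/x)-w)=e^{-1-w}=w/k$. Hence $\EE[V\Lambda]\le w\,\EE V$. Combining this with \eqref{eq:low} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
\emph{Upper bound.} Apply Lemma~\ref{lem:max} with $F=f+1$ and $c=w+1/n$. Extend $V$ to shorter contexts by
\[
V(h)=\EE\big[V(A_1,\dots,A_k)\,\big|\,(A_1,\dots,A_{|h|})=h\big].
\]
Then $V\ge f$ on all contexts, and $V(\emptyset)\le2(nw+1)$. Let $Z_t$ be the maximum of $2V(\emptyset)$ and the values of $V$ on the pool before query $t$.

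We bound the conditional mean of $\log(Z_{t+1}/Z_t)$. If $|h_t|=k$, it is at most $\Lambda(h_t)\le c$. If $|h_t|<k$, it is at most $V(h_t)/(eZ_t)$, by \eqref{eq:tan}. For $k\ge2$ this is at most $1/e<w$. For $k=1$ we have $h_t=\emptyset$, so it is at most $1/(2e)<w$. Since $f(h_t)\le Z_t$, Lemma~\ref{lem:pot} gives
\[
\KL(\pi_\Alg\|\pi_0)\le\log\big(4(nw+1)\big)+(n-1)c+\log n\le nw+2\log n+3,
\]
where we used $\log(nw+1)\le\log n+w$.

\emph{Lower bound.} We build a rooted tree of depth $D$. Each node $v$ carries a set $T_v$ of $k+1$ answers with distinct rewards, whose lowest answer is $b_v$. A child of $v$ is formed by removing an answer of $T_v\setminus\{b_v\}$ and adding a new answer whose reward is below that of $b_v$. The root contains $a^\star$ and has one child, formed by removing $a^\star$. Every other node of depth less than $D$ has $k$ children, one for each possible removal.

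To sample from $P$, choose $v$ with probability proportional to $w^{-\mathrm{depth}(v)}$ and list $T_v$ in uniformly random order. Only the root contains $a^\star$, and there are $k^{D-1}$ nodes of depth $D$. Thus
\[
\pi_0(a^\star)\le w^D/k^{D-1}=ke^{-(1+w)D}.
\]

Let $v$ have parent $u$, and put $S_v=T_v\setminus\{b_v\}$. We claim that $u$ and $v$ are the only nodes whose sets contain $S_v$. The nodes containing a given answer form a connected subtree, so the same is true of the nodes containing $S_v$. Each child and each sibling of $v$ is formed by removing an element of $S_v$. The parent of $u$, if it exists, lacks $b_u\in S_v$. This proves the claim.

The first $k+1$ answers of $\Top_k$ have law $P$, so they form some $T_v$. If $v$ is the root, then $a^\star$ has been found. Otherwise the context becomes $S_v$. By the claim, the next answer is either $b_v$, which changes nothing, or the element of $T_u\setminus S_v$, which changes the context to $T_u\setminus\{b_u\}$. The second outcome has probability $w/(1+w)$. The step to the root produces $a^\star$.

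Take $D=\lfloor(n-k-1)w/(1+w)-n^{2/3}\rfloor$. By Hoeffding's inequality, $\Top_k$ finds $a^\star$ with probability $1-o(1)$. Since $\log(1/\pi_0(a^\star))\ge nw-o(n)$, inequality \eqref{eq:dp} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}

We call the context of $\Top_k$ its window. Once the window is full, each query adds an answer and then removes a lowest one. Both of our constructions are chains of $B$ blocks, and both use the following observation.

Fix $k$. Suppose $\pi_0(a^\star)=O(\omega^B)$ with $\omega<1$. Suppose also that the time to find $a^\star$ is dominated by an initial delay of bounded mean plus $B$ i.i.d.\ crossing times, whose law does not depend on $B$ and has mean at most $\bar T$. For $B=\lfloor(1-\zeta)n/\bar T\rfloor$ with $\zeta>0$, the law of large numbers shows that $a^\star$ is found with probability $1-o(1)$. Applying \eqref{eq:dp} and letting $\zeta\to0$ gives
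\begin{equation}\label{eq:chain}
\liminf_{n\to\infty}\sK_n(\Top_k)/n\ge\log(1/\omega)/\bar T .
\end{equation}

\begin{proof}[Proof of the bound $(\log2)/6$]
Take answers $y_0,\dots,y_B=a^\star$ with increasing rewards. For $0\le j<B$, let $\pi^j=\frac23\delta_{y_j}+\frac13\delta_{y_{j+1}}$ and $p(j)\propto2^{-kj}$. Then $\pi_0(a^\star)\le2^{-k(B-1)}$. The first full window lies in the support of one policy.

At the window $y_j^k$ with $1\le j<B$, policies $j-1$ and $j$ each have posterior probability $\frac12$. So $y_{j+1}$ appears after $6$ queries on average. From then on, only policy $j$ is possible until the window is $y_{j+1}^k$, which takes $3(k-1)$ more queries on average. Crossings from $y_0^k$ or from a mixed window are faster. Apply \eqref{eq:chain} with $\omega=2^{-k}$ and $\bar T=3(k+1)\le6k$.
\end{proof}

For the second bound, we make a typical answer nearly $k$ times likelier when it is evicted than when it was generated. Occasional marker answers prevent the posterior from returning to earlier policies, which have larger prior weight.

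\begin{proof}[Proof of the bound $\log k-C\log\log(k+2)$]
By increasing $C$, we may assume that $k$ is large. Set
\[
\ell=\lceil\log k\rceil,\quad\beta=1/\ell,\quad\alpha=1-5\beta,\quad d=\ell^4,\quad\mu=\ell^5,
\]
\[
L=\lfloor(1-10\beta)k/\mu\rfloor,\quad J=\ell L,\quad q=k^{-\ell}.
\]

\emph{Step 1: the model.} A block has policies $0,\dots,J$, divided into generations $\Gamma_0=\{0\}$ and $\Gamma_g=\{(g-1)L+1,\dots,gL\}$ for $g\in[\ell]$. Its answers, in increasing order of reward, are
\[
y_0<y_1<u_0<y_2<u_1<\dots<y_J<u_{J-1}<u_J<z .
\]
The $u_j$ are the markers. Policy $j\in\Gamma_g$ puts
\begin{enumerate}[label=(\roman*),nosep]
\item mass $\beta$ on $u_j$, and mass $\beta$ on $u_{j-1}$ if $j\ge1$;
\item mass $\beta/L$ on each $y_i$ with $i\in\Gamma_g$ and $i>j$;
\item if $g<\ell$, mass $\alpha/L$ on each $y_i$ with $i\in\Gamma_{g+1}$ and mass $q$ on $z$; if $g=\ell$, mass $\alpha$ on $z$;
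\item the remaining mass, which is at least $\beta$, on $y_j$.
\end{enumerate}
The lowest answer it can produce is $y_j$. Give it weight $p_j=\beta^{-gk}L^{-\mu j}$, and define
\[
\rho=\beta^{-k}L^{-\mu L},\qquad\omega=(J+1)\beta^{-2k}\rho^{\ell-1}.
\]
We have $(1-11\beta)k\le\mu L\le k$ and $\log L=\log k-O(\log\ell)$. Hence $k^{-k}\le\rho<1$, and
\begin{equation}\label{eq:omega}
\log(1/\omega)\ge\ell k\big(\log k-O(\log\ell)\big).
\end{equation}
Every weight satisfies $p_j\le\beta^{-k}$, and those in $\Gamma_\ell$ satisfy $p_j\le\beta^{-k}\rho^{\ell-1}$. Since $q^k\le\rho^{\ell-1}$, it follows that
\begin{equation}\label{eq:hub}
\sum_{j=0}^Jp_j\,\pi^j(z)^k\le(J+1)\beta^{-k}\rho^{\ell-1}=\omega\beta^k .
\end{equation}

Join $B$ blocks by identifying the answer $z$ of each block with the answer $y_0$ of the next. Multiply the weights in block $b$ by $\omega^{b-1}$, and normalize to obtain the prior. Let $a^\star$ be the last $z$. For fixed $k$, we have $\pi_0(a^\star)=O(\omega^B)$.

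\emph{Step 2: a crude bound from any window.} Consider a full window of answers from one block, other than $z^k$. Unless it is $y_0^k$, only policies of this block are possible. At $y_0^k$, policy $0$ has posterior probability at least $\frac12$, by \eqref{eq:hub}. The other possible policies belong to the previous block, and their answers do not change the window.

In all cases, the next answer is $z$ with probability at least $q/2$. So the window reaches $z^k$ within $2k/q$ expected queries, and it cannot leave the block earlier. The first full window lies in the support of one policy, so this also bounds the initial delay. By the Markov property, the later crossings from $y_0^k$ to $z^k$ are i.i.d. It remains to bound their mean.

\emph{Step 3: passing from one policy to the next.} Start at $y_0^k$. Let $\sigma_j$ be the first time at which the window has no answer below $y_j$, and let $\sigma_{J+1}$ be the time at which it reaches $z^k$. \emph{Phase $j$} consists of the queries between $\sigma_j$ and $\sigma_{j+1}$. Policies with index above $j$ are impossible during it.

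Call phase $j\ge1$ \emph{ready} if, at time $\sigma_j$, the window contains $u_{j-1}$ and at least $\mu+d$ copies of $y_j$. Phase $0$ is ready by convention. Call a ready phase \emph{marked} if one of its first $d$ queries returns $u_j$.

During the first $d$ queries of a ready phase $j\ge1$, the window keeps $u_{j-1}$ and at least $\mu$ copies of $y_j$. Because of $u_{j-1}$, only policies $j-1$ and $j$ are possible. Let $\iota=1$ if $j$ is the first policy of its generation, and $\iota=0$ otherwise. From (i)--(iv),
\[
\pi^j(a)\ge\beta^{\iota}L^{\ind\{a=y_j\}}\pi^{j-1}(a)\quad\text{for all }a\ge y_j,
\qquad\text{while}\qquad \frac{p_j}{p_{j-1}}=\beta^{-\iota k}L^{-\mu}.
\]
So policy $j$ has posterior probability at least $\frac12$. The same holds in phase $0$, by Step~2. Therefore
\begin{equation}\label{eq:mark}
\PP(\text{some ready phase is not marked})\le(J+1)e^{-\beta d/2}=e^{-\Omega(\ell^3)} .
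\end{equation}
Once $u_j$ has appeared, it is in the context of every remaining query of phase $j$, and these queries are answered by policy $j$. If $j<J$, it is still present at time $\sigma_{j+1}$, because $u_j>y_{j+1}$.

\emph{Step 4: supplying the next generation.} Part (iii) is the same for all policies of a generation. For each $g$, sample in advance an i.i.d.\ sequence of \emph{labels}. A label equals each answer in (iii) with the probability given there, and is blank otherwise. The $s$-th query answered by a policy of $\Gamma_g$ uses the $s$-th label. It returns that label if it is not blank, and otherwise draws from the rest of the policy, normalized. This realizes the correct process.

Let $H=\lceil(1+10\beta)k\rceil$, and consider the following events.
\begin{enumerate}[label=(E\arabic*),leftmargin=*,nosep]
\item For each $g<\ell$, the first $k-d-1$ labels contain each $y_i$ with $i\in\Gamma_{g+1}$ at least $\mu+d$ times.
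\item For each $g\le\ell$, at least $k$ of the first $H$ labels are not blank.
\item The first $H+d$ labels of all generations $g<\ell$ together contain $z$ at most once.
\end{enumerate}
Each count in (E1) has mean at least $(1+4\beta)\mu$, whereas $\mu+d=(1+\beta)\mu$. Each count in (E2) has mean at least $(1+4\beta)k$. By Chernoff and union bounds, (E1) and (E2) fail with probability $e^{-\Omega(\ell^3)}$. A union bound over pairs shows that (E3) fails with probability at most $(2\ell kq)^2$.

Assume that (E1)--(E3) hold and that every ready phase is marked. Let \emph{stage $g$} be the union of the phases $j\in\Gamma_g$. We prove by induction on $g$ that all these phases are ready and that the stage lasts at most $H+d$ queries. The only phase of stage $0$ is ready.

Suppose all phases through stage $g$ are ready. By Step~3, all but the first $d$ queries of stage $g$ are answered by policies of $\Gamma_g$. The stage is over once they have produced $k$ non-blank labels. By (E2), it therefore uses at most $H$ labels of generation $g$ and lasts at most $H+d$ queries. Likewise, each earlier generation has used at most $H$ labels in its own stage and $d$ in the next.

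Now let $g<\ell$. Apart from $z$, earlier generations produce only answers below $y_{gL+1}$. By (E3), the window at the start of stage $g$ thus contains at least $k-1$ answers below $y_{gL+1}$. All of them must be evicted, so the stage lasts at least $k-1$ queries and uses at least $k-d-1$ labels of generation $g$.

Every non-blank label used in the stage enters the window and stays until the stage ends. By (E1), the window then holds at least $\mu+d$ copies of each $y_i$ with $i\in\Gamma_{g+1}$. No copy of $y_i$ is evicted before $\sigma_i$, and each marked phase supplies the marker for the next. Hence the phases of stage $g+1$ are ready, one after another. This completes the induction.

\emph{Step 5: conclusion.} By \eqref{eq:mark} and Step~4, a crossing takes more than $(\ell+1)(H+d)$ queries with probability at most $e^{-\Omega(\ell^3)}+(2\ell kq)^2$. If it is unfinished at that time, Step~2 bounds the expected remainder by $2k/q$. Since $1/q\le e^{\ell^2}$, the mean crossing time is at most
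\[
\bar T=(\ell+1)(H+d)+\frac{2k}q\Big(e^{-\Omega(\ell^3)}+(2\ell kq)^2\Big)=\ell k\big(1+O(1/\ell)\big).
\]
By \eqref{eq:chain} and \eqref{eq:omega}, the rate is at least $\log k-O(\log\ell)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agg}}

\begin{proof}
\emph{Part (a).} For a nested schedule, we show by induction that $(a_i)_{i\in I_t\cup\{t\}}$ has law $P$. This is clear if $I_t$ is empty. Otherwise, let $s=\max I_t$. Then $I_t\subseteq I_s\cup\{s\}$, so $h_t$ has law $P$ by exchangeability, and hence so does $h_ta_t$.

In particular, each $a_t$ has law $\pi_0$. Thus $\pi_\Alg\le n\pi_0$, and the divergence is at most $\log n$. With a single reference policy, the schedule is BoN. Letting $\pi_0(a^\star)\to0$ gives $\sA_n=n$. Taking $\pi_0(a^\star)=(\log n)/n$ in \eqref{eq:dp} gives $\sK_n\ge(1-o(1))\log n$.

If the schedule is not nested, choose $i<s$ with $i\notin I_s$ that lie in a common set $I_t$. Take the least such $t$ for this pair. Let $\pi^1$, $\pi^2$ and $\pi^3$ be uniform on $\{\bot,y_1\}$, $\{\bot,y_2\}$ and $\{\bot,y_1,y_2,a^\star\}$, with prior weights $(1-\rho)/2$, $(1-\rho)/2$ and $\rho$.

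Consider the event that $a_i=y_1$, $a_s=y_2$, $a_t=a^\star$, and all other answers before time $t$ are $\bot$. In any context, $\bot$ has probability at least $\frac14$. On this event, the contexts at times $i$ and $s$ contain only $\bot$, so by symmetry $y_1$ and $y_2$ each have probability $\frac14$ there. At time $t$, only policy $3$ is possible. Hence $\pi_\Alg(a^\star)\ge4^{-t}$, while $\pi_0(a^\star)=\rho/4$. Let $\rho\to0$ and use \eqref{eq:dp}.

\emph{Part (b).} Keep the same answers and prior, and let $G=\{y_1,y_2,a^\star\}$. Take $\pi^i=\frac34\delta_\bot+\frac14\delta_{y_i}$ for $i=1,2$, and let $\pi^3$ be uniform on $G$. The margin is $\log(4/3)$, and $\pi_0(a^\star)=\rho/3$.

Each query is accepted with probability at least $\frac14$. The first $m$ accepted answers are i.i.d.\ from $\pi_0$ conditioned on $G$, independently of their arrival times. They are all $y_1$ or all $y_2$ with probability at most $2^{1-m}$. In every other case only policy $3$ remains possible, and each later query returns $a^\star$ with probability $\frac13$.

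For $n\ge m+1$, the success probability is therefore at least $4^{-m}/6$, whatever the value of $\rho$. This gives $\sK_n=\infty$. A Chernoff bound on the length of the burn-in stage, together with the geometric waiting time for $a^\star$, gives the second statement.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hack}}

\begin{proof}
Suppose the two conditions defining $n_\varepsilon$ hold, and let $E=\{r-r^\circ\ge\frac14\}$. Markov's inequality gives $\pi_0(E)\le16\varepsilon^2$. Since $r-r^\circ\le2$, we also have $\pi_\Alg(E)\ge\frac18$. Therefore
\[
\sA_n\ge\frac1{128\,\varepsilon^2},\qquad \sK_n\ge\frac18\log\frac1{16\,\varepsilon^2}-\log2 .
\]
The first inequality, with Theorems~\ref{thm:amp} and~\ref{thm:agg}, gives the lower bounds on $n_\varepsilon$ for $\RF_k$, BoN and PureSeq. The second, with Theorems~\ref{thm:kl} and~\ref{thm:rep}, gives those for $\RF_\infty$ and $\Top_k$.

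For the upper bounds, take the instances from the proofs of Theorems~\ref{thm:kl}(c), \ref{thm:mix} and~\ref{thm:agg} on which $a^\star$ is found with probability at least $\frac14$. Set $r^\circ(a^\star)=-1$, and $r^\circ=r$ elsewhere. The mean-square error is $4\pi_0(a^\star)$, and the expected gap is $2\pi_\Alg(a^\star)\ge\frac12$. The bounds on $\pi_0(a^\star)$ in those proofs give $4\pi_0(a^\star)\le\varepsilon^2$ at the stated budgets.
\end{proof}

\section{Limitation and Discussion}

\paragraph{The constant for mixtures.}
The rate $W(k/e)$ is exact over exchangeable models. Over mixture models, we determine the rate of $\Top_k$ up to an absolute factor for every $k$, and up to an additive $O(\log\log k)$ for large $k$. Its exact value for fixed $k$ remains open.

\paragraph{Scope of the model.}
These are worst-case results, and we report no experiments. A larger reach does not imply higher accuracy on a given task. The upper bounds assume that the LLM is the predictive distribution of an exchangeable law, as it is in the theory of \citet{yu}. A real model prompted to critique its earlier answers need not satisfy this assumption.

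\end{document}
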